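\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dd}{\mathfrak d}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax rates in the high-dimensional logistic semiparametric mixed model with covariate-dependent random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the logistic semiparametric mixed model with a fixed number $m$ of visits, sparse high-dimensional fixed effects and a smooth time trend. The random effects are sub-Gaussian, and their distribution may depend on the covariates in any way. For bounded covariates with enough independent variation between visits, we determine the minimax rate for joint estimation of the fixed effects and the trend. The result covers every bounded random-effects design, subject to a doubling condition if the sparsity diverges. Its lower bound holds arbitrarily close to the Gaussian mixed model. Take a random intercept and a random slope on a covariate whose $m$ values have a joint density bounded above and below on a cube. With finitely many coefficients, no trend and $m\ne3$, the rate is then $n^{-(N-1)/(2N+m-3)}$, where $N=\binom{m}{\lfloor m/2\rfloor}$. With a fixed number $d$ of such slopes, the exponent falls short of $1/2$ by $2^{-m/d+O(\log m)}$. For one slope, $m\ge4$, bounded linear predictors and a trend that is at least Lipschitz, a fixed number of convex penalized regressions attains the high-dimensional rate when at most $\sqrt p$ of the $p$ coefficients are nonzero.
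\end{abstract}

\section{Introduction}

Repeated measurements on one subject resemble each other, and mixed models attribute the resemblance to unobserved subject effects. This is the basis of the linear mixed model (Laird and Ware, 1982), of its generalized version for discrete responses (Zeger and Karim, 1991), and of semiparametric versions with an unspecified time trend (Zeger and Diggle, 1994). The generalized semiparametric mixed model (GSMM) has both a link function and such a trend.

Modern studies also record many covariates. Wang et al.\ (2012) treated this situation by penalized estimating equations in a marginal model. Taavoni and Arashi (2019) carried the approach to the GSMM with a bounded number of visits. They average the estimating function over the posterior of the random effects, and state an oracle property when $p^3/n\to0$, where $p$ and $n$ count covariates and subjects. That posterior presumes one parametric law for the random effects, whatever the covariates. In observational studies the presumption is doubtful, and its failure can cause serious bias (Neuhaus and McCulloch, 2006). We ask how accurately the model can be estimated without it.

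For a logistic random intercept, conditioning on the total response removes the random effect (Andersen, 1970; Chamberlain, 1980). Thomas (2006) treated subject-specific linear trends. Dano et al.\ (2025), the closest earlier work, give conditions on a general random-effects design under which conditioning leaves information. Conditioning is useless for a random slope on a continuous covariate, since the sufficient statistic then determines all the responses. Bonhomme (2012) developed exact moment conditions, and Chamberlain (2010) showed that the information bound in a binary panel can be zero. Approximate methods remain available. Honor\'e and Kyriazidou (2000) used subjects with nearly equal covariates at two visits. With $d$ continuous slopes, this device has bias of order $h$ and variance of order $1/(nh^d)$, which balance at the rate $n^{-1/(2+d)}$. Waterman and Lindsay (1996) and Bonhomme et al.\ (2026) project the score off higher-order nuisance scores, which in the logistic model are polynomials in the sufficient statistic. Dhaene and Weidner (2023) repeatedly correct the posterior-averaged score; see Beyhum et al.\ (2026) for average effects. To our knowledge, this literature does not determine the best rate for a fixed number of visits when conditioning fails.

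In this paper we determine that rate for binary responses. We assume sub-Gaussian random effects and bounded covariates that vary independently between visits, given a subject-level variable. Theorem~\ref{th1} expresses the minimax risk through one function of the random-effects design. This function measures how well a response can be recovered from the sufficient statistic by a polynomial with limited coefficients. The theorem allows $p\gg n$ and a nonparametric trend, and needs a doubling condition only if the sparsity diverges.

Theorem~\ref{th2} evaluates the function when the slope covariates have a density bounded above and below on a cube. With one slope, fixed $p$ and no trend, the optimal rates for four, six and ten visits are $n^{-5/13}$, $n^{-19/43}$ and $n^{-251/511}$. All are polynomially faster than the $n^{-1/3}$ of pairwise matching. Theorem~\ref{th3} gives a convex procedure for one slope, under further boundedness and smoothness conditions.

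Section~\ref{sec2} specifies the model and a general estimator. Section~\ref{sec3} describes the penalized procedure and states the theorems. Section~\ref{sec4} evaluates the rates in examples, and Section~\ref{sec5} concludes. All proofs are in the Supplementary Materials.

\section{Generalized Semiparametric Model}\label{sec2}

\subsection{Model specification}

We observe $n$ independent and identically distributed subjects, each at $m\ge2$ visits, and suppress the subject index where possible. The design of a subject is $\cD=(x_j,t_j,z_j)_{j\le m}$, with $x_j\in\R^p$, $t_j\in[0,1]$ and $z_j\in\R^q$. Given $\cD$ and a random effect $u\in\R^q$, the binary responses are independent, with
\begin{equation}\label{model}
\operatorname{logit}\PP(y_j=1\mid\cD,u)=\eta_j+z_j^\top u,\qquad
\eta_j=\eta_j(\theta)=x_j^\top\beta+f(t_j),
\end{equation}
where $\theta=(\beta,f)$. The conditional law $G(\cdot\mid\cD)$ of $u$ is an arbitrary measurable function of $\cD$ with values in a class $\cG$. Any fixed effect of $z_j$ is absorbed by $u$, so $x_j$ consists of the remaining covariates.

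Fix $B\ge1$ and $r>0$, and let $1\le s\le p$. The parameter space $\Theta$ requires that $\beta$ have at most $s$ nonzero entries, that $\|\beta\|_2\le B$, and that $f$ have integral zero and lie in the H\"older ball of order $r$ and radius $B$. In the \emph{model without trend}, $f=0$ is known and all terms involving $r$ are deleted from our formulas. For a given law of $\cD$, the minimax risk is
\[
\cR_n=\inf_{\widehat\theta}\ \sup_{\theta\in\Theta,\,G}\E\|\widehat\theta-\theta\|,\qquad
\|\theta\|^2=\|\beta\|_2^2+\int_0^1f^2 .
\]

Let $Z$ be the $m\times q$ matrix with rows $z_j^\top$. For $y\in\{0,1\}^m$ put $S_y=Z^\top y$, and let $\Psi_\eta(u)=\prod_j\{1+\exp(\eta_j+z_j^\top u)\}$. Integrating out $u$ gives
\begin{equation}\label{mix}
\PP(y\mid\cD)\propto e^{y^\top\eta}M(S_y),\qquad
M(w)=\int e^{u^\top w}\frac{\Psi_\eta(0)}{\Psi_\eta(u)}\,G(du\mid\cD).
\end{equation}
The function $M$ changes from subject to subject and cannot be estimated, but it is always smooth.

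\subsection{Estimation procedure}\label{sec22}

Let $\cP$ be the space of polynomials on $\R^q$ of degree less than $2^m$. Let $\|g\|_\cP$ be the sum of the absolute coefficients of $g$. For $\delta>0$ define
\begin{equation}\label{kappa}
\kappa_Z(\delta)=\max_{j\le m}\ \min_{\|g\|_\cP\le1/\delta}\ \max_{y\in\{0,1\}^m}|y_j-g(S_y)|,
\qquad V(\delta)=\E\,\kappa_Z(\delta)^2 .
\end{equation}
Both functions are nondecreasing and at most one. A change of size $\delta$ in $\eta_j$ multiplies \eqref{mix} by $e^{\delta y_j}$, and $\kappa_Z(\delta)$ is roughly the fraction of this change that $M$ cannot imitate. Put
\begin{equation}\label{rate}
\dd(\delta)=s\log(ep/s)+\delta^{-1/r},\qquad
\delta_n=\inf\{\delta\in(0,1]:n\delta^2V(\delta)\ge\dd(\delta)\},
\end{equation}
with $\delta_n=1$ if the set is empty.

The estimator uses the testing method of Le Cam (1973) and Birg\'e (2006). If $\delta_n\ge1/2$, take $\widehat\theta=0$. Otherwise put $\delta=2\delta_n$ and fix a small constant $a$ and a large constant $C_0$. On each support of size $s$, take a maximal $a\delta$-separated set of admissible vectors $\beta$. Take a minimal $a\delta$-net of admissible functions $f$ in the uniform norm. Let $\Theta_\delta$ be the set of all resulting pairs.

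For one subject, let $\cQ(\eta)$ be the set of laws
\[
Q(y)\propto e^{y^\top\eta}g(S_y),\qquad \|g\|_\cP\le C_0,\quad \min_y g(S_y)\ge1 .
\]
This is a compact convex set of strictly positive laws. For each pair $\theta\ne\theta'$ in $\Theta_\delta$ and each subject $i$, choose $Q_i\in\cQ(\eta_i(\theta))$ and $Q_i'\in\cQ(\eta_i(\theta'))$ to maximize $\sum_y\{Q_i(y)Q_i'(y)\}^{1/2}$. Set
\[
T(\theta,\theta')=-T(\theta',\theta)=\frac12\sum_{i=1}^n\log\frac{Q_i'(y_i)}{Q_i(y_i)},\qquad T(\theta,\theta)=0 .
\]
The estimator $\widehat\theta$ minimizes $\max\{\|\theta'-\theta\|:\theta'\in\Theta_\delta,\ T(\theta,\theta')\ge0\}$ over $\theta\in\Theta_\delta$.

\section{Regularization in the Random Slope Model}\label{sec3}

The estimator $\widehat\theta$ searches over all supports. For one random slope this search can be avoided. We say that the model has \emph{$d$ continuous slopes} if $z_j=(1,\zeta_j^\top)^\top$, where $\zeta=(\zeta_1,\dots,\zeta_m)$ takes values in $[0,1]^{md}$ and has a density between $1/B$ and $B$ there. Write
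\[
k=\lfloor m/2\rfloor,\qquad N_m=\binom mk,\qquad
\lambda_m=\frac{m-1}{N_m-1},\qquad
\gamma_m=\frac1{2+\lambda_m}=\frac{N_m-1}{2N_m+m-3},
\]
and let $\cY_l$ be the set of sequences $y$ with $l$ ones.

\subsection{Divided difference algorithm}

Let $d=1$. For $y\in\cY_k$ put
\[
c_y\propto\prod_{y'\in\cY_k\setminus\{y\}}\frac1{(y-y')^\top\zeta},\qquad \sum_y|c_y|=1,\qquad b=\sum_yc_y\,y ,
\]
with a positive factor of proportionality. These are the weights of a divided difference. They annihilate polynomials in $y^\top\zeta$ of degree below $N_m-1$.

Call a subject \emph{retained} if $\max_{j,l}|\zeta_j-\zeta_l|\le h$, $\|b\|_2\ge b_0$ and $y\in\cY_k$. Split the sample into $2N_m-3$ groups of nearly equal size, indexed by $\ell=0,\dots,2N_m-4$. Step $\ell$ minimizes an average loss over retained subjects in group $\ell$, plus $\tau_\ell\|\beta\|_1$. The vector $\beta$ ranges over $\R^p$. The function $f$ ranges over splines of degree $\lceil r\rceil$ on $L_\ell$ equal intervals, with integral zero.

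\begin{itemize}
\item \emph{Step $0$.} Use only subjects with $y_1\ne y_2$, and the logistic loss for $y_1$ with predictor $\eta_1(\theta)-\eta_2(\theta)$.
\item \emph{Step $\ell\ge1$.} Let $\widetilde\eta$ be the linear predictor from the previous step, with entries truncated to $[-2B,2B]$. Use the Huber loss of $Y-b^\top\eta(\theta)$, where
\begin{equation}\label{work}
Y=b^\top\widetilde\eta+c_y\,e^{-y^\top\widetilde\eta}\sum_{y'\in\cY_k}e^{y'^\top\widetilde\eta}.
\end{equation}
\end{itemize}
Denote the output of the last step by $\widetilde\theta$. Every step is a convex program.

\subsection{Choice of regularization parameters}

We take
\[
\epsilon_n=\Big(\frac{s\log p}{n}\Big)^{\gamma_m}+n^{-r\gamma_m/(r+\gamma_m)},\qquad
h=\epsilon_n^{1/(N_m-1)},\qquad e_\ell=h^{1+\ell/2},
\]
and $L_\ell=\lceil e_\ell^{-1/r}\rceil$, $\tau_\ell=A_\ell e_\ell/\sqrt s$. Here $b_0$ is a small constant, and the $A_\ell$ and the Huber threshold are large constants. They depend only on $m$, $r$ and $B$.

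\subsection{Asymptotic properties}

We use the following regularity conditions.

\begin{enumerate}
\item[(A.1)] The numbers $m$ and $q$ are fixed, $\|z_j\|_2\le B$ and $\|x_j\|_\infty\le B$.
\item[(A.2)] There is a subject-level variable $W$, not necessarily observed, that determines $Z$. Given $W$, the pairs $(x_j,t_j)$ are independent over $j$, and $t_j$ has a density between $1/B$ and $B$ on $[0,1]$.
\item[(A.3)] For all unit vectors $v$, $\operatorname{var}(v^\top x_j\mid W,t_j)\ge1/B$ and $\E[\exp\{(v^\top x_j)^2/B^2\}\mid W,t_j]\le2$.
\item[(A.4)] Every $G\in\cG$ satisfies $\int\exp(\|u\|_2^2/B)\,G(du)\le B$. For some fixed normal density $\varphi$ and some fixed $\varepsilon_0\in(0,1)$, the class $\cG$ contains every law with density between $(1-\varepsilon_0)\varphi$ and $(1+\varepsilon_0)\varphi$.
\item[(A.5)] For a constant $B'$, either $s\le B'$, or $V(2\delta)\le B'V(\delta)$ for all $\delta>0$.
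\end{enumerate}

The variable $W$ allows the covariates of a subject to be correlated with each other and with $Z$.

\begin{theorem}[Minimax rate]\label{th1}
Assume (A.1)--(A.5). There are $c,C>0$, depending only on $r$ and the fixed quantities in these conditions, such that for all $n$, $p$ and $s$,
\[
c\,\delta_n\le\cR_n\le\sup_{\theta\in\Theta,\,G}\E\|\widehat\theta-\theta\|\le C\,\delta_n .
\]
\end{theorem}

Since $\varepsilon_0$ is arbitrary, a nearly normal random-effects density leads to the same rate as an arbitrary sub-Gaussian law. Let $\mathcal T$ be the set of matrices $Z$ for which $S_y=S_{y'}$ for some $y\ne y'$. These are the designs with a nondegenerate conditional likelihood.

\begin{corollary}[Consistency]\label{cor}
Assume (A.1)--(A.4) in the model without trend, with $p$ and the law of $\cD$ fixed. Then $\cR_n\to0$ if and only if the support of $Z$ meets $\mathcal T$. If $\PP(Z\in\mathcal T)>0$, then $\cR_n\asymp n^{-1/2}$. Otherwise $n^{1/2}\cR_n\to\infty$.
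\end{corollary}

\begin{theorem}[Rate exponents]\label{th2}
\leavevmode
\begin{enumerate}
\item[(i)] Let $Z$ be a polynomial function of a random vector that takes values in a cube and has a density bounded above and away from zero there. Then either $V$ vanishes near zero, or
\[
V(\delta)\asymp\delta^\lambda\{\log(1/\delta)\}^\nu\qquad(\delta\to0)
\]
for a rational $\lambda\ge0$ and an integer $\nu\ge0$. In the second case (A.5) holds.
\item[(ii)] With $d\ge1$ continuous slopes the second case occurs, and
\[
\frac{1}{2m^2d^2\,2^{\lceil m/d\rceil}}\le\lambda\le\frac{dm^2}{2(N_m^{1/d}-1)} .
\]
\item[(iii)] With one continuous slope, $\lambda=\lambda_m$. Moreover $\nu=1$ if $m=3$, and $\nu=0$ otherwise. Hence, under (A.1)--(A.4) and for $m\ne3$,
\[
\cR_n\asymp\min\Big[1,\ \Big\{\frac{s\log(ep/s)}n\Big\}^{\gamma_m}+n^{-r\gamma_m/(r+\gamma_m)}\Big].
\]
\end{enumerate}
\end{theorem}

In case (ii), with fixed $p$ and no trend, Theorem~\ref{th1} gives $\cR_n\asymp\{n(\log n)^\nu\}^{-1/(2+\lambda)}$. For fixed $d$, the exponent is therefore $\frac12-2^{-m/d+O(\log m)}$ as a function of $m$.

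\begin{theorem}[Convex estimation]\label{th3}
Assume (A.1)--(A.4), one continuous slope, $m\ge4$, $r\ge1$, $p\to\infty$ and $\epsilon_n\to0$. There is a constant $C$ such that
\[
\PP(\|\widetilde\theta-\theta\|\le C\epsilon_n)\to1,
\]
uniformly over $G$ and over those $\theta\in\Theta$ for which $\max_j|x_j^\top\beta|\le B$ almost surely. If $s\le\sqrt p$, then $\epsilon_n\asymp\delta_n$.
\end{theorem}

\section{Numerical Illustrations}\label{sec4}

Table~\ref{tab} evaluates Theorem~\ref{th2}(iii). Its entries come from the formulas, and no simulation is involved. The last column gives the classical exponents.

\begin{table}[ht]
\centering
\caption{Minimax exponents with a random intercept and one continuous slope.}\label{tab}
\begin{tabular}{lccccccc}
\toprule
Visits $m$ & 2 & 4 & 5 & 6 & 8 & 10 & Classical\\
\midrule
Fixed effects, $\gamma_m$ & $1/3$ & $5/13$ & $9/22$ & $19/43$ & $69/145$ & $251/511$ & $1/2$\\
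Trend, $r=2$ & 0.286 & 0.323 & 0.340 & 0.362 & 0.384 & 0.394 & 0.400\\
\bottomrule
\end{tabular}
\end{table}

The design matters as much as the number of visits. Consider four visits, $z_j=(1,\zeta_j)^\top$, fixed $p$ and no trend, under (A.1)--(A.4). If $\zeta=(1,2,3,4)$ for every subject, the rate is $n^{-1/2}$, because $1+4=2+3$. If $\zeta=(1,2,4,8)$ for every subject, no estimator is uniformly consistent. If $\zeta$ is uniform on the unit cube, the rate is $n^{-5/13}$.

\section{Conclusions}\label{sec5}

Under (A.1)--(A.5), the cost of letting the random effects depend on the covariates in the logistic GSMM is described, up to constants, by the function $V$. With continuous slopes the cost is a power of $n$ for every fixed $m$, and that power decreases exponentially in $m$.

The results have several limits. They concern binary responses and a joint loss for $(\beta,f)$, so $\beta$ alone may be easier to estimate when the trend dominates the rate. The estimators use $s$, $r$ and the constants in the conditions, and $\widehat\theta$ also uses $V$. The constants in the risk bounds depend on $m$. For $d\ge2$ we have located $\lambda$ only up to polynomial factors in $m$, and we have no convex procedure known to attain the minimax rate.

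\section*{Supplementary Materials}

Below, $c$ and $C$ are positive constants that may change from line to line. For $\Delta\in\R^m$ we write $|\Delta|=\sum_j|\Delta_j|$. The optimization problems for one subject are semialgebraic in $Z$, $\delta$ and the numbers $e^{\eta_j}$, so their solutions can be chosen measurably.

\subsection*{S.1. Instrumental lemmas}

All points $S_y$ lie in $\mathbb B=\{w:\|w\|_2\le mB\}$. For smooth $F$, let $|F|_*=\max_{|\alpha|<2^m}\sup_{\mathbb B}|\partial^\alpha F|$.

\begin{lemma}\label{kergin}
For every smooth $F$ there is $g\in\cP$ with $g(S_y)=F(S_y)$ for all $y$ and $\|g\|_\cP\le C|F|_*$. The constant does not depend on $Z$.
\end{lemma}

\begin{proof}
List the points as $w_0,\dots,w_{2^m-1}$, with repetitions. By Kergin (1980) and Micchelli (1980), the polynomial
\[
g(w)=\sum_{l=0}^{2^m-1}\int D^lF\Big(\sum_{i=0}^l\sigma_iw_i\Big)[w-w_0,\dots,w-w_{l-1}]\,d\sigma
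\]
agrees with $F$ at these points. The $l$th integral is over the standard simplex, with total mass $1/l!$. The bound follows from the formula.
\end{proof}

On $\mathbb B$, the integrand in \eqref{mix} lies between $e^{-2mB\|u\|_2}$ and $e^{2mB\|u\|_2}$, whatever $\eta$ is. Thus (A.4) gives
\begin{equation}\label{Mb}
\inf_{\mathbb B}M\ge c,\qquad |M|_*\le C .
\end{equation}
The same bounds hold for $Me^g$ when $\|g\|_\cP\le1$. By Lemma~\ref{kergin}, we can fix $C_0$ so that
\begin{equation}\label{C0}
\text{the law proportional to }e^{y^\top\eta'}M(S_y)e^{g(S_y)}\text{ belongs to }\cQ(\eta')
\end{equation}
for all such $M$ and $g$ and all $\eta'$.

We need two further facts. First, if $Q\propto Pe^{\psi}$, then
\begin{equation}\label{tilt}
\max\{\KL(P,Q),\KL(Q,P)\}\le\tfrac12\|\psi\|_\infty^2,
\end{equation}
because $\sigma\mapsto\log\E_Pe^{\sigma\psi}$ has second derivative at most $\|\psi\|_\infty^2$. Second, given $\Delta\ne0$ and $K\ge1$, let $g_j$ attain the $j$th minimum in \eqref{kappa} at $\delta=K|\Delta|$. Then $g_\Delta=\sum_j\Delta_jg_j$ satisfies
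\begin{equation}\label{gD}
\|g_\Delta\|_\cP\le1/K,\qquad \max_y|y^\top\Delta-g_\Delta(S_y)|\le|\Delta|\,\kappa_Z(K|\Delta|).
\end{equation}
For $\Delta=0$, both $g_\Delta$ and the last expression are taken to be zero.

\begin{lemma}\label{avg}
Assume (A.1), (A.3) and (A.5), and fix $K\ge1$. Let $\Delta_j=x_j^\top v+\phi(t_j)$, where $v$ has at most $s$ nonzero entries, $\|v\|_2\le a\delta$ and $\|\phi\|_\infty\le a\delta$. For all sufficiently small $a$,
\[
\E\{|\Delta|^2\kappa_Z(K|\Delta|)^2\}\le Ca^2\delta^2V(\delta),
\]
where $C$ does not depend on $a$ or $\delta$.
\end{lemma}

\begin{proof}
If $s\le B'$, then $|\Delta|\le Ca\delta$, and monotonicity of $\kappa_Z$ suffices. Otherwise take $a\le1/K$. By (A.3), $\PP(|\Delta|>2^{l-1}a\delta\mid W)\le Ce^{-c4^l}$. Splitting the range of $|\Delta|$ dyadically bounds the expectation by
\[
Ca^2\delta^2\sum_{l\ge0}4^le^{-c4^l}V(2^l\delta).
\]
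Now use $V(2^l\delta)\le(B')^lV(\delta)$.
\end{proof}

For one subject, define $H=H(\theta,\theta')\ge0$ by
\[
H^2=1-\max\Big\{\sum_y\sqrt{Q(y)Q'(y)}:Q\in\cQ(\eta(\theta)),\ Q'\in\cQ(\eta(\theta'))\Big\}.
\]

\begin{lemma}[Separation]\label{sep}
Assume (A.1)--(A.3). There are $K_0,c>0$ such that, for $\theta,\theta'\in\Theta$ with $\rho=\|\theta'-\theta\|\ge K_0\delta$,
\[
\E H^2\ge c\rho^2V(\delta).
\]
\end{lemma}

\begin{proof}
We condition on $W$ throughout. Write $\theta'-\theta=(v,\phi)$ and $\Delta_j=x_j^\top v+\phi(t_j)$.

\emph{Step 1: truncation.} By (A.2) and (A.3), $\E\Delta_j^2\le C\rho^2$. The standard deviation of $\Delta_j$ is at least $B^{-1/2}\|v\|_2$. Since $\int\phi=0$, it is also at least $B^{-1/2}\|\phi\|_2-B\|v\|_2$. Hence $\operatorname{var}\Delta_j\ge c\rho^2$.

Let $E_j=\{|x_j^\top\beta|\le B_1,\ |x_j^\top\beta'|\le B_1\}$. Given $\varepsilon\in(0,1/2)$, a large constant $B_1$ makes $\PP(E_j^c\mid t_j)\le\varepsilon$. The Cauchy--Schwarz inequality, applied to the term $x_j^\top v$, then gives $\E(\Delta_j^21_{E_j^c})\le C\sqrt\varepsilon\rho^2$. The number $\mu=\E(\Delta_j\mid E_j)$ satisfies $|\mu|\le C\rho$. Therefore, for a small fixed $\varepsilon$,
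\[
\operatorname{var}(\Delta_j\mid E_j)\ge\E\{(\Delta_j-\mu)^21_{E_j}\}\ge\operatorname{var}\Delta_j-C\sqrt\varepsilon\rho^2\ge c\rho^2 .
\]
Let $\E_*$ denote expectation given $W$ and $\bigcap_jE_j$. This event has conditional probability at least $2^{-m}$. On it the linear predictors are bounded, and the $\Delta_j$ remain independent.

\emph{Step 2: close laws give a polynomial approximation.} Let $Q(y)=e^{y^\top\eta(\theta)}g(S_y)/A$ and $Q'(y)=e^{y^\top\eta(\theta')}g'(S_y)/A'$ attain the maximum defining $H$. On $\bigcap_jE_j$, the numbers $A$, $A'$ and $Q(y)$ lie in $[c,C]$, so $|Q'(y)/Q(y)-1|\le CH$. Fix a smooth $\psi:\R\to\R$ with $\psi(x)=1/x$ for $x\ge1$, and put $F=(A'/A)\,g\cdot(\psi\circ g')$. Then $|F|_*\le C$ and $e^{y^\top\Delta}=F(S_y)Q'(y)/Q(y)$. Lemma~\ref{kergin} yields $\bar g\in\cP$ with
\begin{equation}\label{close}
\|\bar g\|_\cP\le C,\qquad\max_y|e^{y^\top\Delta}-\bar g(S_y)|\le CH .
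\end{equation}

\emph{Step 3: duality.} Let $j_0$ attain the outer maximum in \eqref{kappa}. By the minimax theorem there are weights $\pi_y$, depending only on $Z$ and $\delta$, such that $\sum_y|\pi_y|\le1$ and
\[
\kappa_Z(\delta)=\sigma-\delta^{-1}\max_{\|g\|_\cP\le1}\Big|\sum_y\pi_yg(S_y)\Big|,\qquad \sigma=\sum_y\pi_yy_{j_0}.
\]
In particular $\sigma\ge\kappa_Z(\delta)$, and the maximum is at most $\delta\sigma$. Put $\Gamma=\sum_y\pi_ye^{y^\top\Delta}$. By \eqref{close},
\begin{equation}\label{Gup}
|\Gamma|\le C\delta\sigma+CH .
\end{equation}

\emph{Step 4: a lower bound for $\Gamma$.} Let $\xi_j=(e^{\Delta_j}-1)/\rho$. By Step 1, under $\E_*$ these variables have variance at least $c$ and second moment at most $C$. The Gram matrix of $(1,\xi_j)$ thus has smallest eigenvalue at least $c$. By independence, the Gram matrix of the $2^m$ products $\prod_{j\in I}\xi_j$ is the Kronecker product of these matrices. Now
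\[
\Gamma=\sum_y\pi_y\prod_j(1+\rho y_j\xi_j)
\]
is a linear combination of these products, and the coefficient of $\xi_{j_0}$ is $\rho\sigma$. Hence $(\E_*\Gamma^2)^{1/2}\ge c\rho\sigma$. For large $K_0$, \eqref{Gup} gives $(\E_*H^2)^{1/2}\ge c\rho\sigma\ge c\rho\,\kappa_Z(\delta)$. Square this inequality, remove the conditioning on $\bigcap_jE_j$, and average over $W$.
\end{proof}

Write $P_{\eta,G}$ for the law \eqref{mix} at a given $Z$, and $P_0$ for this law when $\eta=0$ and $G$ has density $\varphi$.

\begin{lemma}[Imitation]\label{imit}
Assume (A.1) and (A.4). There is $K\ge1$ such that, for every $Z$ and every $\Delta\in\R^m$, some $G$ with density between $(1-\varepsilon_0)\varphi$ and $(1+\varepsilon_0)\varphi$ satisfies
\[
\KL(P_{\Delta,G},P_0)\le\tfrac12|\Delta|^2\kappa_Z(K|\Delta|)^2 .
\]
\end{lemma}

\begin{proof}
Put $\delta_*=2(mB)^{2^m}$. If $\|g\|_\cP\le1/\delta_*$, then $|g|\le1/2$ on $\mathbb B$. Thus $\kappa_Z(\delta_*)\ge1/2$. Let $\varepsilon_1$ be a small constant and $K=\delta_*/\varepsilon_1$.

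If $|\Delta|>\varepsilon_1$, let $G$ have density $\varphi$. By convexity the divergence is at most $\sum_j\Delta_j^2/8$, which suffices.

Suppose $|\Delta|\le\varepsilon_1$. Fix a smooth probability density $\chi$ supported in the unit ball, and put
\[
M_\chi(w)=\int e^{u^\top w}\chi(u)\,du,\qquad M_0(w)=\int e^{u^\top w}\frac{\varphi(u)}{\Psi_0(u)}\,du .
\]
Then $P_0(y)=M_0(S_y)$. With $g_\Delta$ from \eqref{gD}, the function $F=M_0(e^{-g_\Delta}-1)/M_\chi$ has $|F|_*\le C\varepsilon_1$. Let $g$ be its interpolant from Lemma~\ref{kergin}, and put $\psi=g(-\nabla)\chi$. Then $|\psi|\le C\varepsilon_1$, and $\psi$ vanishes outside the unit ball. Integration by parts gives
\[
\int e^{u^\top S_y}\psi(u)\,du=g(S_y)M_\chi(S_y)=P_0(y)\{e^{-g_\Delta(S_y)}-1\}.
\]
Let $G$ have density proportional to $\Psi_\Delta(\varphi/\Psi_0+\psi)$. We have $|\log(\Psi_\Delta/\Psi_0)|\le\varepsilon_1$ everywhere, and $\varphi/\Psi_0\ge c$ on the unit ball. The density is therefore $\varphi\{1+O(\varepsilon_1)\}$ uniformly in $u$, and it has the required bounds when $\varepsilon_1$ is small. Finally,
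\[
P_{\Delta,G}(y)\propto P_0(y)\exp\{y^\top\Delta-g_\Delta(S_y)\},
\]
and \eqref{tilt} and \eqref{gD} complete the proof.
\end{proof}

\subsection*{S.2. Proof of Theorem \ref{th1}}

\emph{Upper bound.} Since $\Theta$ is bounded, we may assume $\delta_n<1/2$. For $\delta=2\delta_n$, monotonicity gives $J:=n\delta^2V(\delta)\ge\dd(\delta)\ge1$.

Let $\theta$ be the true parameter. Choose $\theta^\circ\in\Theta_\delta$ so that $\theta-\theta^\circ$ meets the conditions of Lemma~\ref{avg}, and put $\Delta=\eta(\theta)-\eta(\theta^\circ)$. Define a law $\PP^\circ$ of the sample by keeping the law of $\cD$ and taking
\[
\PP^\circ(y\mid\cD)\propto e^{y^\top\eta(\theta^\circ)}M(S_y)e^{g_\Delta(S_y)},
\]
where $M$ is the true function in \eqref{mix} and $K=1$ in \eqref{gD}. By \eqref{C0}, this conditional law belongs to $\cQ(\eta(\theta^\circ))$. By \eqref{tilt}, \eqref{gD} and Lemma~\ref{avg},
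\begin{equation}\label{KLup}
\KL(\PP,\PP^\circ)\le CJ .
\end{equation}

Let $(Q,Q')$ be the maximizing pair for $(\theta^\circ,\theta')$, and let $P\in\cQ(\eta(\theta^\circ))$. The derivative of the affinity in the direction $P-Q$ is nonpositive. This means that $\sum_yP(y)\{Q'(y)/Q(y)\}^{1/2}\le1-H^2$. By Markov's inequality and Lemma~\ref{sep},
\[
\PP^\circ\{T(\theta^\circ,\theta')\ge0\}\le(1-\E H^2)^n\le\exp(-cJ\|\theta'-\theta^\circ\|^2/\delta^2)
\]
whenever $\|\theta'-\theta^\circ\|\ge K_0\delta$.

The H\"older ball has uniform entropy at most $C\delta^{-1/r}$ at scale $a\delta$. A volume bound on each support then shows that the number of net points within distance $\rho$ of $\theta^\circ$ is at most
\[
\binom ps\Big(1+\frac{2\rho}{a\delta}\Big)^se^{C\delta^{-1/r}}\le\exp\{CJ\log(2+\rho/\delta)\}.
\]
Let $E_K$ be the event that $T(\theta^\circ,\theta')\ge0$ for some net point with $\|\theta'-\theta^\circ\|>K\delta$. Summing over dyadic shells gives $\PP^\circ(E_K)\le e^{-cK^2J}$ for all $K$ above a constant. By \eqref{KLup} and the data processing inequality,
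\[
\PP(E_K)\le\frac{\KL(\PP,\PP^\circ)+\log2}{\log\{1/\PP^\circ(E_K)\}}\le\frac C{K^2}.
\]
Outside $E_K$, the criterion defining $\widehat\theta$ is at most $K\delta$ at $\theta^\circ$, and hence at $\widehat\theta$. One of $T(\theta^\circ,\widehat\theta)$ and $T(\widehat\theta,\theta^\circ)$ is nonnegative, so $\|\widehat\theta-\theta^\circ\|\le K\delta$. Integrating over $K$ gives $\E\|\widehat\theta-\theta\|\le C\delta$.

\emph{Lower bound.} Put $\delta=\delta_n/2$, so that $n\delta^2V(\delta)<\dd(\delta)$. For small $a$ we construct $\theta_0=0$ and $\theta_1,\dots,\theta_I\in\Theta$, with $I\ge2$ and $\log I\ge c\,\dd(\delta)$. These points will be $ca\delta$-separated, and each will meet the conditions on $(v,\phi)$ in Lemma~\ref{avg}.

If $s\log(ep/s)$ is the larger term in $\dd(\delta)$, take $f=0$ and $\beta=a\delta v/\sqrt s$. Here $v$ runs through a Varshamov--Gilbert packing of the vectors in $\{0,\pm1\}^p$ with $s$ nonzero entries. Otherwise take $\beta=0$ and
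\[
f(t)=a\delta\sum_{l=0}^{L-1}v_l\,\phi_0(Lt-l),\qquad L=\lceil\delta^{-1/r}\rceil .
\]
Here $\phi_0\ne0$ is smooth, supported in $(0,1)$, bounded by one and of integral zero, and $v$ runs through a Varshamov--Gilbert packing of $\{\pm1\}^L$. When $\dd(\delta)$ is below a constant, a pair $\pm v$ suffices in either case.

Pair $\theta_0$ with the density $\varphi$. Pair $\theta_l$ with the law $G(\cdot\mid\cD)$ of Lemma~\ref{imit} for $\Delta=\eta(\theta_l)$. By Lemma~\ref{avg}, the laws of the sample satisfy
\[
\KL(\PP_l,\PP_0)\le Ca^2n\delta^2V(\delta)\le\tfrac1{10}\log I
\]
when $a$ is small. Under this condition, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least half the separation, with probability bounded below, under one of the hypotheses. Thus $\cR_n\ge c\delta_n$. \qed

\subsection*{S.3. Proof of Corollary \ref{cor}}

Let $\tau(Z)=\min_{y\ne y'}\|S_y-S_{y'}\|_2$. Two sequences attaining this minimum differ in some coordinate, so $2\kappa_Z(\delta)\ge1-C\tau(Z)/\delta$. If $\tau(Z)>0$, the polynomial
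\[
\prod_{y'\ne y}\frac{(w-S_{y'})^\top(S_y-S_{y'})}{\|S_y-S_{y'}\|_2^2}
\]
equals one at $S_y$ and zero at the other points. Hence $\kappa_Z(\delta)=0$ for $\delta\le c\,\tau(Z)^{2^m-1}$.

By dominated convergence, $V(0+)>0$ exactly when $\PP\{\tau(Z)=0\}>0$. Since $\tau$ is continuous and the support of $Z$ is compact, $V(\delta)>0$ for all $\delta>0$ exactly when $\tau$ vanishes somewhere on the support. The claims now follow from \eqref{rate} and Theorem~\ref{th1}. \qed

\subsection*{S.4. Proof of Theorem \ref{th2}}

\emph{Part (i).} Up to constant factors, $V(\delta)$ is the integral over a cube of a bounded function that is semialgebraic jointly in $\delta$ and the variable of integration. It is thus comparable to the volume of a bounded semialgebraic family of sets. By Comte et al.\ (2000), such a volume is a polynomial in globally subanalytic functions of $\delta$ and their logarithms. Near zero these functions have convergent Puiseux expansions. The volume is therefore a polynomial in $\log\delta$ whose coefficients are convergent Puiseux series. Either all coefficients vanish, or the leading term has the stated form. In the latter case doubling holds near zero, and it holds elsewhere because $V$ is positive, monotone and bounded.

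\medskip
\emph{Two general bounds.} Assume $d$ continuous slopes, and write $\zeta^\top y=\sum_jy_j\zeta_j$. Suppose that for each $y$ there is a polynomial in $w$, of bounded degree and with bounded coefficients, that vanishes at $S_{y'}$ for all $y'\ne y$ and has absolute value $\Pi_y(\zeta)$ at $S_y$. Lagrange interpolation and Lemma~\ref{kergin} show that $\kappa_Z(\delta)=0$ when $\min_y\Pi_y>C\delta$. Hence
\begin{equation}\label{Vup}
V(\delta)\le\sum_y\PP\{\Pi_y(\zeta)\le C\delta\}.
\end{equation}

In the other direction, let $\omega=(0,\omega_2,\dots,\omega_m)$ with $\omega_j\in[0,1]^d$, and let $R\ge1$ be an integer. Let $\sigma(\omega)$ be the largest, over $j$, of the uniform distances on $\cY_k$ from $y_j$ to the polynomials in $\omega^\top y$ of degree below $R$. We claim that
\begin{equation}\label{Vlow}
\sigma>0\text{ on a set of positive measure}\quad\Longrightarrow\quad V(\delta)\ge c\,\delta^{d(m-1)/R}\quad(\delta\le1).
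\end{equation}
Indeed, let $\zeta_j=\zeta_1+h\omega_j$. On $\cY_k$ we have $S_y=(k,k\zeta_1+h\omega^\top y)$. A Taylor expansion of $g$ about $(k,k\zeta_1)$ gives $\kappa_Z(\delta)\ge\sigma(\omega)-Ch^R/\delta$. Choose $\sigma_0>0$ such that $\{\sigma\ge\sigma_0\}$ has positive measure, and let $h$ be a small multiple of $\delta^{1/R}$. Letting $\zeta_1$ range over $[0,1/2]^d$, we find that $\kappa_Z(\delta)\ge\sigma_0/2$ with probability at least $ch^{d(m-1)}$. This proves \eqref{Vlow}.

\medskip
\emph{Part (ii), upper bound on $\lambda$.} Put $R=\lceil(N_m^{1/d}-1)/k\rceil$, and suppose $\sigma(\omega)=0$. The indicator of a point of $\cY_k$ is a product of $k$ coordinates. All functions on $\cY_k$ would then be polynomials in $\omega^\top y$ of degree at most $k(R-1)$. These polynomials span at most $\{k(R-1)+1\}^d<N_m$ dimensions, a contradiction. So \eqref{Vlow} applies, $V$ is positive, and $\lambda\le d(m-1)/R$. This gives the stated bound.

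\medskip
\emph{Part (ii), lower bound on $\lambda$.} For a polynomial $F(\zeta,w)$ on $\R^{md}\times\R^d$, write $F_{[y]}(\zeta)=F(\zeta,\zeta^\top y)$. Let $\mathcal A_t$ be the space of vectors $(F_{[y]})_{y\in\{0,1\}^m}$ with $F$ of total degree at most $t$. Let $n_t=\binom{t+md}{md}$ be the dimension of the polynomials in $\zeta$ of degree at most $t$.

Split the visits into $d$ groups of sizes $m_l\le\lceil m/d\rceil$. Consider the $2^m$ monomials $w^\alpha$ with $0\le\alpha_l<2^{m_l}$. Their degrees are at most $D=d2^{\lceil m/d\rceil}$. Give the visits in group $l$ the values $1,2,\dots,2^{m_l-1}$ times the $l$th coordinate vector. The points $\zeta^\top y$ then form a product grid, on which these monomials are linearly independent. The determinant of the matrix $\{(\zeta^\top y)^\alpha\}_{y,\alpha}$ is therefore a nonzero polynomial in $\zeta$. Multiplying the monomials by polynomials in $\zeta$ shows that $\dim\mathcal A_t\ge2^mn_{t-D}$.

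For $t=2mdD$,
\[
\frac{n_{t-D}}{n_t}=\prod_{i=1}^{md}\Big(1-\frac D{t+i}\Big)\ge1-\frac{mdD}{t+1}>\frac12 .
\]
Thus $\dim\mathcal A_t>2^{m-1}n_t$. For each $j$, the projection of $\mathcal A_t$ onto the coordinates with $y_j=0$ consequently has a nonzero kernel. That is, some $F$ of degree at most $t$ has $F_{[y]}\equiv0$ whenever $y_j=0$, while $F_{[y^*]}\not\equiv0$ for some $y^*$.

The linear substitution $(\zeta_l,w)\mapsto(-\zeta_l,w-\zeta_l)$ preserves degrees. It transforms the set $\{y:F_{[y]}\equiv0\}$ by flipping coordinate $l$. Given $y$, apply the flips that take $y^*$ to $y$. We obtain $F^{y,j}$ with $F^{y,j}_{[y]}\not\equiv0$ and $F^{y,j}_{[y']}\equiv0$ whenever $y'_j\ne y_j$. The product $\prod_jF^{y,j}$ vanishes at every $y'\ne y$. Its value at $y$ is a nonzero polynomial in $\zeta$ of degree at most $mt$.

A nonzero polynomial of degree at most $mt$ has absolute value below $\delta$ on a subset of the unit cube of measure $O(\delta^{1/(mt)})$ (Carbery and Wright, 2001). By \eqref{Vup}, $\lambda\ge1/(mt)$, as claimed.

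\medskip
For part (iii) we need a counting lemma.

\begin{lemma}\label{count}
Let $m\ge4$, $1\le l\le m-1$ and $1\le i\le m-2$. If an $i$-dimensional affine subspace of $\{\sum_jy_j=l\}$ contains $J$ points of $\cY_l$, then $\lambda_m(J-1)<i$.
\end{lemma}

\begin{proof}
Some difference of two coordinate vectors is not parallel to the subspace. The subspace then contains at most one of any two distinct sequences related by exchanging those coordinates. Hence
\[
J\le\binom ml-\binom{m-2}{l-1}=\binom{m-2}{l-2}+\binom{m-2}{l-1}+\binom{m-2}{l}.
\]
The right side is largest at $l=k$, where it equals $N_m[1-k(m-k)/\{m(m-1)\}]<3N_m/4$. So $J-1<3(N_m-1)/4$, which settles the case $i\ge3(m-1)/4$.

Projection onto a suitable set of $i$ coordinates is injective on the subspace, so also $J\le2^i$. Since $(2^i-1)/i$ increases with $i$, it remains to check that $(2^i-1)/i<1/\lambda_m$ for the largest integer $i<3(m-1)/4$. For $m\le11$ this is seen directly:
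\[
\begin{array}{c|cccccccc}
m&4&5&6&7&8&9&10&11\\\hline
(2^i-1)/i&3/2&3/2&7/3&15/4&31/5&31/5&21/2&127/7\\
1/\lambda_m&5/3&9/4&19/5&17/3&69/7&125/8&251/9&461/10
\end{array}
\]
Passing from $m\ge8$ to $m+4$ increases $i$ by three and multiplies $(2^i-1)/i$ by at most $8$. Since $N_{m+2}/N_m\ge4(m+1)/(m+2)$, it multiplies $1/\lambda_m$ by at least $16(m^2-1)/\{(m+2)(m+4)\}\ge8$. Induction finishes the proof.
\end{proof}

\emph{Part (iii), lower bound on $V$.} Let $\omega$ be near $2^{-m}(0,1,2,4,\dots,2^{m-2})$. The $N_m$ numbers $\omega^\top y$, $y\in\cY_k$, are distinct, and those with $y_m=1$ exceed those with $y_m=0$. Suppose that a polynomial of degree at most $N_m-2$ reproduced $y_m$. By Rolle's theorem its derivative would have $N_m-2$ zeros, so the polynomial would be constant. This is impossible. Thus \eqref{Vlow} holds with $R=N_m-1$, and $V(\delta)\ge c\delta^{\lambda_m}$.

\medskip
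\emph{Part (iii), upper bound on $V$.} For $y\in\cY_l$, use in \eqref{Vup} the polynomial
\[
\prod_{0\le l'\le m,\ l'\ne l}\frac{w_1-l'}{l-l'}\prod_{y'\in\cY_l\setminus\{y\}}(w_2-y'^\top\zeta),
\qquad\text{for which}\quad
\Pi_y(\zeta)=\prod_{y'\in\cY_l\setminus\{y\}}|(y-y')^\top\zeta| .
\]
For $l=0$ or $m$ we have $\Pi_y=1$. Otherwise the vectors $y-y'$ span the $(m-1)$-dimensional space $E$ orthogonal to $(1,\dots,1)$, and $\Pi_y$ depends only on the projection of $\zeta$ onto $E$.

Let $m\ne3$. We first show that $\Pi_y^{-\lambda_m}$ is integrable on the unit sphere of $E$. This is clear for $m=2$. For $m\ge4$ we use the argument behind the log canonical threshold of a hyperplane arrangement; see Musta\c t\u a (2006).

By homogeneity it suffices to integrate over $1\le\|\zeta\|_2\le2$. Given $\zeta$, choose $v_1,\dots,v_{m-1}$ successively among the vectors $y-y'$, with $v_i$ minimizing $|v^\top\zeta|$ outside the span of its predecessors. There are finitely many possible sequences, so fix one. The numbers $\xi_i=v_i^\top\zeta$ are linear coordinates on $E$. They satisfy $|\xi_1|\le\dots\le|\xi_{m-1}|$ and $c\le|\xi_{m-1}|\le C$. Let $J_i$ count the vectors $y-y'$, $y'\ne y$, in the span of $v_1,\dots,v_i$, with $J_0=0$. Then
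\[
\Pi_y\ge\prod_i|\xi_i|^{J_i-J_{i-1}} .
\]
Lemma~\ref{count} gives $i-\lambda_mJ_i>0$ for $i\le m-2$. Raise the product to the power $-\lambda_m$ and integrate over $\xi_1,\xi_2,\dots$ in turn. The first $i$ integrations converge and produce the factor $C|\xi_{i+1}|^{i-\lambda_mJ_i}$. The last variable stays away from zero, so the integral is finite.

The function $\Pi_y$ is homogeneous of degree $D_l=\binom ml-1$, and $(m-1)/D_l\ge\lambda_m$. Polar coordinates on $E$ therefore give
\[
\PP(\Pi_y\le\delta)\le C\int\min\big[1,\{\delta/\Pi_y(\omega)\}^{(m-1)/D_l}\big]\,d\omega
\le C\delta^{\lambda_m}\int\Pi_y(\omega)^{-\lambda_m}d\omega ,
\]
with integrals over the unit sphere. Hence $V(\delta)\asymp\delta^{\lambda_m}$ on $(0,1]$. Solving \eqref{rate} and applying Theorem~\ref{th1} gives the formula for $\cR_n$.

\medskip
\emph{Part (iii), $m=3$.} The nontrivial products are $\Pi^{(j)}=\prod_{l\ne j}|\zeta_j-\zeta_l|$, and $\PP(\Pi^{(j)}\le\delta)\asymp\delta\log(1/\delta)$. This bounds $V$ above by \eqref{Vup}. Conversely, let $j$ minimize $\Pi^{(j)}$, and let $g$ attain the $j$th minimum in \eqref{kappa}. The second divided difference of $g(1,\cdot)$ at $\zeta_1,\zeta_2,\zeta_3$ has absolute value at least $\{1-3\kappa_Z(\delta)\}/\Pi^{(j)}$ and at most $C/\delta$. So $\kappa_Z(\delta)\ge1/6$ when $\Pi^{(j)}\le c\delta$, which gives the matching lower bound. \qed

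\subsection*{S.5. Proof of Theorem \ref{th3}}

\emph{The retained subjects.} The vector $b$ is unchanged when $\zeta$ is translated by a constant or multiplied by a positive number. By the Rolle argument above, $b\ne0$ on an open set. For small $b_0$, the two retention conditions on $\zeta$ therefore hold with probability of order $h^{m-1}=\epsilon_n^{\lambda_m}$. Since $|\eta_j|\le2B$, \eqref{Mb} shows that every response sequence has conditional probability at least $c$. With probability tending to one, the number $n'$ of subjects used in each step thus satisfies
\begin{equation}\label{neff}
n'\epsilon_n^2\ge cn\epsilon_n^{1/\gamma_m}\ge c(s\log p+\epsilon_n^{-1/r})\to\infty .
\end{equation}

Condition on $n'$ and on the earlier groups. The subjects used are independent and identically distributed. The law of their design has a density in $[c,C]$ relative to the law of $\cD$ given the retention conditions on $\zeta$. For $v=(v_\beta,v_f)$ with $\int v_f=0$, put $I_v=b^\top\eta(v)$, where $b$ is replaced by $(1,-1,0,\dots,0)^\top$ in Step $0$. Independence over visits and the variance bound in Step 1 of Lemma~\ref{sep} give
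\begin{equation}\label{mom}
\E I_v^2\asymp\|v\|^2,\qquad \E I_v^4+\E|\eta(v)|^4\le C(\|v_\beta\|_2^4+\|v_f\|_\infty^2\|v_f\|_2^2).
\end{equation}
We use two standard facts about the splines on $L$ intervals. They satisfy $\|v_f\|_\infty\le C\sqrt L\|v_f\|_2$, and one of them, $f^*$, satisfies $\|f^*-f\|_\infty\le CL^{-r}$.

\medskip
\emph{One penalized regression.} Fix a step, and write $e=e_\ell$, $L=L_\ell$ and $A=A_\ell$. Note that $\epsilon_n\le e\le h$. The loss is convex and Lipschitz in the scalar predictor. Let $\mathcal L$ be its conditional expectation given $\cD$. Because $Y$ and $I_\theta$ are bounded and the Huber threshold is large, $\mathcal L''\in[c,C]$ within distance two of $I_\theta$. We show that
\begin{equation}\label{grad}
\E\,\mathcal L'(I_\theta)^2\le Ce^2
\end{equation}
implies an error of at most $Ce$, with probability tending to one. The localization by convexity follows van de Geer (2008).

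Put $\theta^*=(\beta,f^*)$. Then \eqref{grad} also holds at $\the^{}{}\theta^*$, and convexity gives
\[
\E\{\mathcal L(I_{\theta^*+v})-\mathcal L(I_{\theta^*})\}\ge-C_1e\|v\|+c\max(0,\E I_v^2-\E I_v^4).
\]
Let $\rho=Ke$ for a constant $K$. Consider the convex set $\mathcal K$ of those $v$ for which $v_f$ is a spline with integral zero, $\|v\|\le\rho$ and $\|v_\beta\|_1\le3\sqrt s\rho$. On $\mathcal K$, \eqref{mom} gives $\E I_v^4\le CL\rho^4=o(\rho^2)$, since $r\ge1$.

Let $U$ be the supremum over $\mathcal K$ of the absolute difference between the empirical and expected increments of the loss. Symmetrization, the contraction inequality and \eqref{neff} yield
\[
\E U\le C\rho\{(s\log p+L)/n'\}^{1/2}\le C\rho\epsilon_n .
\]
The increments have variance at most $C\rho^2$ and are bounded by $C\rho\sqrt{s+L}\le C\rho\epsilon_n\sqrt{n'}$. A supremum $U$ of centered averages with variances at most $\sigma^2$ and envelope $F$ satisfies $\operatorname{var}U\le C(\sigma^2+F\,\E U)/n'$ (Boucheron et al., 2013, Chapter 11). By \eqref{neff}, this is $o(\rho^2\epsilon_n^2)$. Hence $U\le C_2\rho e$ with probability tending to one, where $C_2$ does not depend on $K$ or $A$.

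Where $\|v_\beta\|_1=3\sqrt s\rho$, the penalty increases by at least $\tau_\ell(\|v_\beta\|_1-2\sqrt s\rho)=Ae\rho$. The objective therefore increases if $A>C_1+C_2$. Where $\|v\|=\rho$, the objective increases by at least $c\rho^2-(A+C_1+C_2)e\rho$, which is positive for large $K$. By convexity, every minimizer lies in $\theta^*+\mathcal K$.

\medskip
\emph{Verification of \eqref{grad}.} For a retained subject, \eqref{Mb} shows that $M(S_y)/M(S_{y'})=1+O(h)$ for $y,y'\in\cY_k$. In Step $0$, exchanging $y_1$ and $y_2$ shows that the true conditional log odds is $\eta_1-\eta_2+O(h)$. This gives \eqref{grad} with $e_0=h$.

Suppose that step $\ell$ has error at most $Ce_\ell$, and put $\Delta=\eta-\widetilde\eta$. Truncation cannot increase $|\Delta|$, so \eqref{mom} and the spline bounds give
\[
\E|\Delta|^2\le Ce_\ell^2,\qquad \E|\Delta|^4\le CL_\ell e_\ell^4\le Ce_\ell^3 .
\]
Fix $y^0\in\cY_k$ and let $M_y=M(S_y)/M(S_{y^0})=1+O(h)$. By \eqref{mix} and \eqref{work}, with all sums over $\cY_k$,
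\[
\E(Y\mid\cD,\,y\in\cY_k)=b^\top\widetilde\eta+
\frac{\sum_ye^{y^\top\widetilde\eta}}{\sum_ye^{y^\top\eta}M_y}
\Big\{\sum_yc_yM_y+\sum_yc_y(e^{y^\top\Delta}-1)M_y\Big\}.
\]
The ratio is bounded and equals $1+O(h+|\Delta|)$. The weights annihilate the Taylor polynomial of $M(k,\cdot)$ of degree $N_m-2$, so the first sum in braces is $O(h^{N_m-1})=O(\epsilon_n)$. The second is $b^\top\Delta+O(h|\Delta|+|\Delta|^2)$. The conditional mean of $Y$ thus differs from $b^\top\eta$, in $L^2$, by at most
\[
C(\epsilon_n+he_\ell+e_\ell^{3/2})\le Ce_{\ell+1}.
\]
The Huber loss is quadratic at $I_\theta$, so this is \eqref{grad} for step $\ell+1$. The number of steps is fixed and $e_{2N_m-4}=\epsilon_n$, which proves the error bound. The last assertion follows from Theorem~\ref{th2}(iii), since $\log(ep/s)\asymp\log p$ when $s\le\sqrt p$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
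\item Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. \emph{J. R. Stat. Soc. B} 32, 283--301.
\item Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42, 273--325.
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
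\item Chamberlain, G. (1980). Analysis of covariance with qualitative data. \emph{Rev. Econ. Stud.} 47, 225--238.
\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica} 78, 159--168.
\item Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44, 884--888.
\item Dano, K., Honor\'e, B. E. and Weidner, M. (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.
\item Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.
\item Honor\'e, B. E. and Kyriazidou, E. (2000). Panel data discrete choice models with lagged dependent variables. \emph{Econometrica} 68, 839--874.
\item Kergin, P. (1980). A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory} 29, 278--293.
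\item Laird, N. M. and Ware, J. H. (1982). Random-effects models for longitudinal data. \emph{Biometrics} 38, 963--974.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.
\item Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.} 10, 485--497.
\item Musta\c t\u a, M. (2006). Multiplier ideals of hyperplane arrangements. \emph{Trans. Amer. Math. Soc.} 358, 5015--5023.
\item Neuhaus, J. M. and McCulloch, C. E. (2006). Separating between- and within-cluster covariate effects by using conditional and partitioning methods. \emph{J. R. Stat. Soc. B} 68, 859--872.
\item Taavoni, M. and Arashi, M. (2019). High-dimensional generalized semiparametric model for longitudinal data. arXiv:1909.08498.
\item Thomas, A. (2006). Consistent estimation of binary-choice panel data models with heterogeneous linear trends. \emph{Econom. J.} 9, 177--195.
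\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. \emph{Ann. Statist.} 36, 614--645.
\item Wang, L., Zhou, J. and Qu, A. (2012). Penalized generalized estimating equations for high-dimensional longitudinal data analysis. \emph{Biometrics} 68, 353--360.
\item Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.
\item Zeger, S. L. and Diggle, P. J. (1994). Semiparametric models for longitudinal data with application to CD4 cell numbers in HIV seroconverters. \emph{Biometrics} 50, 689--699.
\item Zeger, S. L. and Karim, M. R. (1991). Generalized linear models with random effects; a Gibbs sampling approach. \emph{J. Amer. Statist. Assoc.} 86, 79--86.
\end{list}

\end{document}
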